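\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[authoryear,round,comma]{natbib}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Ass}[Thm]{Assumption}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cl}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\TAS}{\mathrm{TAS}}

\begin{document}
\centerline{\large\bf Existence of Tail Adversarially Stable Representations}
\centerline{\large\bf for Markov Chains and Related Time Series}
\medskip
\centerline{Claude. Autonomous unpublished manuscript}

\begin{abstract}
Tail adversarial stability (TAS) is defined through a chosen representation of a time series as a causal function of independent innovations. We ask which time series satisfy it in some representation. For $q\ge1$, the condition $\TAS_q$ forces a present exceedance to carry little information about the remote past, uniformly in the threshold. For geometrically ergodic Markov chains we prove a converse, which characterizes geometric TAS and gives a sufficient condition for $\TAS_q$ with the best possible exponent. For $q<1$ the obstruction disappears, and every such chain has a $\TAS_q$ representation. For monotone recursions we obtain a dichotomy with an explicit criterion. As consequences, GARCH processes with Gaussian or Student innovations are not $\TAS_1$ in any representation, while stable nonlinear autoregressions with regularly varying noise are $\TAS_q$ for all $q$ in a suitable one, even if the regression function is discontinuous.
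\end{abstract}

\section{Introduction}\label{sec:intro}

Limit theory for the extremes of a time series requires a condition that restricts dependence in the tail. The usual choice is a mixing condition combined with an anti-clustering condition; see for example \citet{DM09} and \citet{KS20}. \citet{Z21} proposed a different one, tail adversarial stability, in the spirit of the functional dependence measure of \citet{Wu05}. One writes the series as a causal function of independent innovations, resamples one innovation, and records the conditional probability that a later exceedance is destroyed. The condition $\TAS_q$ asks that the $1/q$-th powers of these probabilities be summable. It has been used for high quantile regression \citep{Z21,ZWG26} and for tail autocorrelations \citep{Z22}.

The condition was verified for moving-maximum processes by \citet{Z21}. \citet{BZ22} verified it for regularly varying linear processes and their stochastic volatility and max-linear extensions, and studied its behavior under monotone transforms. At the end of their Section 4 they leave the verification for GARCH models, random coefficient autoregressions and nonlinear autoregressions, among others, to future work.

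Each of these verifications uses the innovations in terms of which the model happens to be written. The conclusion of a limit theorem, however, concerns only the law of the series, so any representation of that law would serve. The choice can matter a great deal. \citet{DT26} exhibit uniformly ergodic autoregressions whose natural innovations are unsuitable for the functional dependence measure, and they note that Doeblin's decomposition supplies suitable ones. Representations of countable-state chains with exponential return times were constructed by \citet{AS21}. These results control unconditional coupling errors. The TAS measure divides such an error by the probability of an arbitrarily rare event, and we shall see that geometric coupling does not control the ratio.

In this article we ask: \emph{which time series have a $\TAS_q$ representation?} To our knowledge the question has not been considered. Our answers use a coefficient $b_y(m)$ that depends only on the law. It is the largest total variation distance by which an exceedance of a threshold $z\ge y$ moves the distribution of the observations at least $m$ steps earlier. For any stationary process, a $\TAS_1$ representation can exist only if $b_y(m)\to0$ (Theorem \ref{Thm:nec}). For a geometrically ergodic Markov chain, we construct a representation that reverses the underlying inequality at all thresholds at once (Theorem \ref{Thm:main}). Such a chain therefore has a representation with geometrically decaying TAS measure if and only if $b_y(m)$ decays geometrically. It has a $\TAS_q$ representation if $\sum_m b_y(m)^{1/q}<\infty$, and this exponent cannot be improved (Corollary \ref{Cor:main} and Proposition \ref{Pro:sharp}).

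The value $q=1$ turns out to be an exact boundary. By scheduling long excursions a random time in advance, we show that every geometrically ergodic chain attains any prescribed non-increasing, non-summable rate, up to a geometric error (Theorem \ref{Thm:delay}). In particular it has a representation that is $\TAS_q$ for all $q<1$. For geometrically mixing monotone recursions we settle the range $q\ge1$ completely (Theorem \ref{Thm:mono}). Either the natural representation is $\TAS_q$ for all $q$, or no representation is $\TAS_1$. The first case occurs exactly when some finite-step transition law has a tail as heavy as the stationary one. For the models named above, the outcome for $q\ge1$ is negative for standard GARCH and for random coefficient autoregressions in Kesten's regime, and positive for stable nonlinear autoregressions with regularly varying noise.

The article proceeds as follows. Section \ref{sec:TAS} gives the definitions and the necessary condition. Section \ref{sec:markov} proves the converse for Markov chains, and Section \ref{sec:delay} treats $q<1$. Section \ref{sec:mono} concerns monotone recursions. Section \ref{sec:app} applies the results to common models, and Section \ref{sec:conc} concludes.

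\section{Tail Adversarial Stability and the Remote Past}\label{sec:TAS}

Let $X=(X_i)_{i\in\bb Z}$ be a real stationary process. Write $\bar F(z)=\pr(X_0>z)$ and $\cl U=\sup\{z:\bar F(z)>0\}$. A \emph{representation} of $X$ consists of i.i.d.\ random elements $(e_j)_{j\in\bb Z}$ and a measurable function $g$ such that the process
\begin{equation}\label{eq:rep}
g(e_i,e_{i-1},\ldots),\qquad i\in\bb Z,
\end{equation}
has the law of $X$. Once a representation is fixed, we identify $X$ with \eqref{eq:rep}. Let $(e_j^*)$ be an independent copy of $(e_j)$. For $J\subset\bb Z$, let $X^J$ be the process obtained on replacing $e_j$ by $e_j^*$ for all $j\in J$. For $y,z<\cl U$ and $i\ge0$, set
\[
\vartheta_z(i)=\pr\big(X_0^{\{-i\}}\le z\mid X_0>z\big),\qquad
\theta_y(i)=\sup_{y\le z<\cl U}\vartheta_z(i).
\]
By stationarity, $\theta_y(i)$ is the TAS measure of \citet{Z21} in the form used by \citet{BZ22}. The representation is $\TAS_q$, $q>0$, if $\sum_i\theta_y(i)^{1/q}<\infty$ for some $y<\cl U$. We call it \emph{geometrically TAS} if $\theta_y(i)$ decays geometrically for some $y<\cl U$, which implies $\TAS_q$ for all $q$. We say that $X$ \emph{admits} one of these properties if some representation of $X$ has it. Since $\theta_y(i)\le1$, $\TAS_q$ implies $\TAS_1$ when $q\ge1$.

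Let $\cl G_k=\sigma(X_j,\,j\le k)$, and define
\begin{equation}\label{eq:phi}
\phi_z(m)=\sup_{B\in\cl G_{-m}}|\pr(B\mid X_0>z)-\pr(B)|
=\frac{\E|\pr(X_0>z\mid\cl G_{-m})-\bar F(z)|}{2\bar F(z)}
\end{equation}
and
\[
b_y(m)=\sup_{y\le z<\cl U}\phi_z(m).
\]
Both are non-increasing in $m$ and depend only on the law of $X$. The coefficient $b_y(m)$ is the $\phi$-mixing coefficient of the time-reversed process, with the conditioning events restricted to exceedances. Restricting mixing coefficients to half-lines is familiar from \citet{DP05}, and related memory conditions for tail events are studied by \citet{Hill11}.

We begin with the standard telescoping bound for coupled versions \citep[cf.][]{Wu05}, applied to indicators.

\begin{Lem}\label{Lem:tele}
For every representation, $J\subset\bb Z$ and $z<\cl U$,
\[
\pr(X_0>z\ge X_0^J)\le\bar F(z)\sum_{i\ge0:\,-i\in J}\vartheta_z(i).
\]
\end{Lem}
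\begin{proof}
Put $I^J=1_{\{X_0^J>z\}}$. All these indicators have mean $\bar F(z)$, so the left side equals $\frac12\E|I^\emptyset-I^J|$. If $J$ is finite, replace the innovations one at a time. The step that replaces $e_{-i}$ has $L^1$ size $2\bar F(z)\vartheta_z(i)$, and the triangle inequality gives the claim. In general let $J_n=J\cap[-n,0]$. The inputs of $I^J$ and $I^{J_n}$ agree on $[-n,0]$, so
\[
\E|I^J-I^{J_n}|\le2\,\E\big|I^\emptyset-\E[I^\emptyset\mid e_{-n},\ldots,e_0]\big|\to0
\]
by martingale convergence.
\end{proof}

\begin{Thm}\label{Thm:nec}
For every representation of $X$, every $z<\cl U$ and every $m\ge0$,
\[
\phi_z(m)\le\sum_{i\ge m}\vartheta_z(i).
\]
Hence, if $X$ admits $\TAS_q$ for some $q\ge1$, then $b_y(m)\to0$ as $m\to\infty$ for some $y<\cl U$.
\end{Thm}
\begin{proof}
Take $J=\{j:j\le-m\}$. Then $X_0^J$ is independent of $\cl G_{-m}$, so for $B\in\cl G_{-m}$,
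\[
\pr(B,X_0>z)-\pr(B)\bar F(z)=\pr(B,X_0>z)-\pr(B,X_0^J>z)\le\pr(X_0>z\ge X_0^J).
\]
Apply this to $B$ and to its complement, and use Lemma \ref{Lem:tele}.
\end{proof}

\section{Geometrically Ergodic Markov Chains}\label{sec:markov}

\subsection{Basic Setup}

\begin{Ass}\label{Ass:GE}
We have $X_i=h(Z_i)$, where $h$ is measurable and $(Z_i)$ is a stationary Markov chain on a standard Borel space, with kernel $P$ and marginal law $\pi$. The chain is irreducible, aperiodic and geometrically ergodic.
\end{Ass}

We use the following standard consequences \citep[Theorem 5.5.7 and Chapter 15]{MT09}. The laws $P^n(x,\cdot)$ converge to $\pi$ in total variation. Moreover, there are a set $S$ with $\pi(S)>0$, an integer $r\ge1$, a probability measure $\mu$, and constants $\delta\in(0,1)$ and $\kappa>1$, such that
\begin{equation}\label{eq:small}
P^r(x,\cdot)\ge\delta\mu(\cdot)\ \text{ for }x\in S,\qquad M:=\sup_{x\in S}\E_x\kappa^{\tau_S}<\infty,
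\end{equation}
where $\tau_S$ is the first return time to $S$. We allow $r>1$, which is needed for autoregressions of higher order.

Call the chain \emph{observable} if $Z_0$ is a.s.\ equal to a $\cl G_0$-measurable variable. This holds if $X$ itself is Markov of finite order $k$ and $Z_i=(X_i,\ldots,X_{i-k+1})$. For an observable chain, \eqref{eq:phi} reads
\begin{equation}\label{eq:phi markov}
\phi_z(m)=\tfrac12\,\pi|P^mf_z-1|=\pi(P^mf_z-1)_+,\qquad f_z:=1_{\{h>z\}}/\bar F(z),
\end{equation}
where $\pi f=\int f\,d\pi$.

From now on $c>0$ and $\rho\in(0,1)$ are constants that may differ between occurrences. They never depend on the threshold $z$ or on a time index.

\subsection{Preparations}\label{sec:prep}

We cut the chain into cycles by the splitting method of \citet{AN78} and \citet{N78}, with an additional coin to avoid periodicity. Start from $Z_0\sim\mu$ and call time $0$ \emph{free}. At a free time $t$, toss a fair coin.
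\begin{itemize}
\item If $Z_t\notin S$ or the coin shows tails, draw $Z_{t+1}$ from $P(Z_t,\cdot)$. The next free time is $t+1$.
\item Otherwise make a \emph{trial}, which succeeds with probability $\delta$. Draw $Z_{t+r}$ from $\mu$ after a success, and from $\{P^r(Z_t,\cdot)-\delta\mu\}/(1-\delta)$ after a failure. Then draw the \emph{bridge} $Z_{t+1},\ldots,Z_{t+r-1}$ from its conditional law under $P$ given the two end points. The next free time is $t+r$.
\end{itemize}
Given the whole history at a free time, the subsequent path is a Markov chain with kernel $P$. Let $T$ be the time of the first successful trial. The \emph{cycle} is $C=(L,Z_0,\ldots,Z_T,V)$, where $L=T+r$ is its \emph{length} and $V$ is an independent uniform variable used to draw the final bridge. Let $Q$ be the law of $C$. The path and its successful trials are reproduced in law by laying i.i.d.\ cycles end to end. The final bridge of each cycle is then computed from its last state, its variable $V$, and the first state of the next cycle.

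\begin{Lem}\label{Lem:length}
We have $\pr(L=n)>0$ for all large $n$, and $\pr(L>n)\le c\rho^n$.
\end{Lem}
\begin{proof}
First, $\pr(T=n)\ge2^{-n-1}\delta\,\mu P^n(S)$, and $\mu P^n(S)\to\pi(S)>0$. Next let $\sigma_k$ be the time of the $k$th visit to $S$. For a chain started in $S$, the $k$th visit at or after time $r$ occurs no later than the $(k+r)$th return. Hence \eqref{eq:small} gives $\E_\mu\kappa^{\sigma_k}\le\delta^{-1}M^{k+r}$. At least $k$ of the first $kr$ visits occur at free times, and each such visit yields a success with conditional probability $\delta/2$. Thus
\[
\pr(T>n)\le(1-\delta/2)^k+\delta^{-1}M^{kr+r}\kappa^{-n}.
\]
Take $k=\lfloor\varepsilon n\rfloor$ with $\varepsilon>0$ small.
\end{proof}

Now attach i.i.d.\ cycles $C_s\sim Q$, with lengths $L_s$, to all sites $s\in\bb Z$. The \emph{orbit} of a site consists of the site and its iterates under the map $s\mapsto s+L_s$. This random graph has been studied by \citet{BS19}. We need a quantitative form of its coalescence.

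\begin{Lem}\label{Lem:coal}
Let $N_u$ be the least $n\ge0$ such that the orbits of all sites $s\le u-n$ have a common point in $(-\infty,u]$. Then $N_u$ is a function of $(L_s)_{s<u}$, and $\pr(N_u>n)\le c\rho^n$.
\end{Lem}
\begin{proof}
The first claim is clear. For the second, take $u=n$. Fix $\gamma>0$ with $\E e^{\gamma L}<\infty$. Choose an integer $K\ge1$ so large that $\E e^{\gamma(L-K)_+}\le e^{\gamma/4}$ and $\pr(L=k)>0$ for all $k\ge K$. Call $t$ \emph{good} if $s+L_s\le t+K$ for all $s\le t$. The number of sites in $[0,n]$ that are not good is at most
\[
\sum_{s=0}^n(L_s-K)_++\sum_{s<0}(L_s+s)_+.
\]
The exponential moment of order $\gamma$ of the second sum is at most $\prod_{j\ge1}(1+e^{-\gamma j}\E e^{\gamma L})<\infty$. By Markov's inequality, at least $n/2$ sites in $[0,n]$ are good, except with probability at most $ce^{-\gamma n/4}$.

At the first good site $t\ge0$, test whether $L_{t+j}=2K-j$ for $j=1,\ldots,K$. If the test fails, repeat it at the first good site not smaller than $t+K$, and so on. Goodness of $t$ depends only on $(L_s)_{s\le t}$, so each test is passed with the same conditional probability $p>0$. If the test at $t$ is passed, every orbit started at or before $t$ enters $(t,t+K]$ and then jumps to $t+2K$. When $[0,n]$ contains at least $n/2$ good sites, the event $N_n>n$ therefore requires at least $n/(2K)-2$ consecutive failures. This has probability at most $c\rho^n$.
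\end{proof}

Let $\cl R$ be the set of sites that lie on the orbits of all sufficiently negative sites. By Lemma \ref{Lem:coal}, $\cl R$ is a.s.\ a two-sided infinite orbit, and
\begin{equation}\label{eq:orbit}
\text{for every }s\le u-N_u:\qquad u\in\cl R\iff u\text{ lies on the orbit of }s.
\end{equation}
The event $\{u\in\cl R\}$ depends only on $(L_s)_{s<u}$. By the renewal theorem its probability is $1/\E L$.

For $s\in\cl R$, let the states recorded in $C_s$ occupy the times $s+r-1,\ldots,s+L_s-1$, and let its final bridge occupy the next $r-1$ times. This bridge also uses $C_{s+L_s}$, but it does not begin before time $s+L_s$. Hence the resulting $Z_t$ is a fixed function of $(C_t,C_{t-1},\ldots)$. The same construction along the orbit of $-n$ gives a chain with kernel $P$ and initial law $\mu$, which a.s.\ agrees with $Z$ on any given finite window for all large $n$. So $Z$ has the law of the stationary chain, and $X=h(Z)$ is represented with innovations $e_s=C_s$. We call this the \emph{cycle representation}.

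Let $-A$ be the last point of $\cl R$ in $(-\infty,1-r]$. The cycle at $-A$, with its final bridge, is the one that supplies $Z_0$. For fixed $z$ and $a\ge r-1$ we can therefore write
\begin{equation}\label{eq:Ea}
\{A=a,\ X_0>z\}=\{-a\in\cl R\}\cap E_a,
\end{equation}
where $E_a\subset\{L_{-a}\ge a+2-r\}$ is an event depending only on the cycles at the sites in
\[
J_a=\{-a\}\cup\{s:1-r<s\le0\}.
\]
In particular $E_a$ is independent of $(C_s)_{s<-a}$, and
\begin{equation}\label{eq:PEa}
\pr(E_a)=\E L\cdot\pr(A=a,\ X_0>z).
\end{equation}

The next lemma links $\phi_z$ to the construction. If an exceedance says little about the remote past, then it usually occurs early in its cycle.

\begin{Lem}\label{Lem:age}
If the chain is observable, then $\pr(A>2m\mid X_0>z)\le\phi_z(m)+c\rho^m$ for all $m\ge0$ and $z<\cl U$.
\end{Lem}
\begin{proof}
We may assume $m\ge r$. Let $B$ be the event that $\cl R$ misses $[-2m,-m-r+1]$. Then $\{A>2m\}\subset B$, and
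\[
\pr(B)\le\sum_{s<-2m}\pr(s+L_s>-m-r+1)\le c\rho^m.
\]
A site $t$ belongs to $\cl R$ exactly when a trial succeeds at time $t-1$. So $B$ is determined by the history at the first free time after $-m-r$, and this free time is at most $-m$. From then on the path is a chain with kernel $P$. Consequently
\[
\E[1_Bf_z(Z_0)]=\E[1_BP^mf_z(Z_{-m})].
\]
To be precise, this identity holds for the construction along the orbit of $-n$ with $n$ large, and it passes to the limit by bounded convergence. Its left side is $\pr(B\mid X_0>z)$. By \eqref{eq:phi markov}, its right side is at most $\pr(B)+\phi_z(m)$.
\end{proof}

Finally we record how a change of cycles can remove a point of $\cl R$. A star marks objects built from a second sequence $(C_s^*)$, which has the same law as $(C_s)$ and may depend on it.

\begin{Lem}\label{Lem:change}
Almost surely, if $u\in\cl R\setminus\cl R^*$, then there is $j\ge1$ such that $C^*_{u-j}\ne C_{u-j}$ and $L^*_{u-j}+N_u>j$.
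\end{Lem}
\begin{proof}
Suppose that $C_s^*=C_s$ at every $s\in\cl R^*$ below $u$. Then $\cl R^*$ follows an original orbit from arbitrarily far left until it enters $[u,\infty)$, so it contains $u$ by \eqref{eq:orbit}. This is excluded. Hence there is a last site $u-j$ of $\cl R^*$ below $u$ at which the cycles differ. From $u-j+L^*_{u-j}$ on, $\cl R^*$ follows an original orbit until it enters $[u,\infty)$. Since it misses $u$, \eqref{eq:orbit} gives $u-j+L^*_{u-j}>u-N_u$.
\end{proof}

\subsection{Verification of the TAS Condition}

We can now reverse the inequality of Theorem \ref{Thm:nec}.

\begin{Thm}\label{Thm:main}
Suppose Assumption \ref{Ass:GE} holds and the chain is observable. Then the cycle representation satisfies, for all $z<\cl U$ and $m\ge0$,
\[
\phi_z(m)\le\sum_{i\ge m}\vartheta_z(i)\le c\,\{\phi_z(\lfloor m/4\rfloor)+\rho^m\}.
\]
In particular, $\theta_y(i)\le c\,\{b_y(\lfloor i/4\rfloor)+\rho^i\}$ for all $y<\cl U$ and $i\ge0$.
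\end{Thm}
\begin{proof}
Only the upper bound needs proof. Let $i\ge r$, resample $C_{-i}$, and split the event $\{X_0>z\ge X_0^*\}$ according to the value $a$ of $A$.

If $a>i$, neither event on the right of \eqref{eq:Ea} involves $C_{-i}$, so $X_0^*>z$ and there is no contribution. The value $a=i$ contributes at most $\pr(A=i,X_0>z)$. If $a<i$, then $E_a$ is unaffected, so $X_0^*\le z$ requires $-a\in\cl R\setminus\cl R^*$. By Lemma \ref{Lem:change}, this implies $L^*_{-i}+N_{-a}>i-a$. The last event is independent of $E_a$, and its probability is at most $c\rho^{i-a}$ by Lemmas \ref{Lem:length} and \ref{Lem:coal}. Using \eqref{eq:PEa}, we obtain
\[
\vartheta_z(i)\le c\sum_{a\le i}\rho^{i-a}\,\pr(A=a\mid X_0>z),\qquad i\ge r.
\]
Sum over $i\ge m$, treat $a\le m/2$ and $a>m/2$ separately, and bound any terms with $i<r$ by one. This gives
\begin{equation}\label{eq:age bound}
\sum_{i\ge m}\vartheta_z(i)\le c\,\{\pr(A>m/2\mid X_0>z)+\rho^m\},\qquad m\ge0.
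\end{equation}
Lemma \ref{Lem:age} completes the proof.
\end{proof}

Theorems \ref{Thm:nec} and \ref{Thm:main} together yield the following.

\begin{Cor}\label{Cor:main}
Under the assumptions of Theorem \ref{Thm:main}:
\begin{enumerate}[(a)]
\item $X$ admits geometric TAS if and only if $b_y(m)$ decays geometrically for some $y<\cl U$.
\item For each $y<\cl U$, there is a representation in which $\theta_y(i)$ decays faster than every power if and only if $b_y(m)$ does.
\item For $q\ge1$, $X$ admits $\TAS_q$ if $\sum_mb_y(m)^{1/q}<\infty$ for some $y<\cl U$.
\end{enumerate}
\end{Cor}

By part (c), $b_y(m)=O(m^{-s})$ suffices for $\TAS_q$ when $s>q$. Since Theorem \ref{Thm:nec} compares $b_y$ with a tail sum of $\theta_y$, one might hope to gain a power by a better representation. In general nothing can be gained.

\begin{Pro}\label{Pro:sharp}
For every $q\ge1$ there is an integer-valued, geometrically ergodic Markov chain $X$ with $b_1(m)=O(m^{-q})$ that does not admit $\TAS_q$.
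\end{Pro}
\begin{proof}
Put $\varepsilon_n=n^{-q}$, $\gamma_2=1/4$ and $\gamma_{n+1}=\varepsilon_n\gamma_n/4$, so that $3\sum_{k>n}\gamma_k\le\varepsilon_n\gamma_n$. Let $x_{n,j}$ be distinct negative integers. Let $X$ be the stationary concatenation of i.i.d.\ words with the following law. For each $n\ge2$, the word $(2n)$ has probability $\gamma_n$, and the word
\[
(2n+1,\,x_{n,1},\ldots,x_{n,n-1},\,2n)
\]
has probability $\varepsilon_n\gamma_n$. The word $(0)$ has the remaining probability.

A word ends exactly at a non-negative even letter, and any other letter determines its successor. So $X$ is Markov, and the final letters form an atom. The return time to this atom is the word length $L$, which can equal one and has an exponential tail. Hence $X$ is geometrically ergodic \citep[Theorem 15.0.1]{MT09}. The proof of \eqref{eq:age bound} applies with the words as cycles and $r=1$.

For $z\ge1$, an exceedance with $A\ge m\ge1$ is the last letter $2n$ of a long word with $n\ge m$. That word is $\varepsilon_n$ times as likely as the word $(2n)$, which is an exceedance too. Hence $\pr(A\ge m\mid X_0>z)\le\varepsilon_m$. Theorem \ref{Thm:nec} and \eqref{eq:age bound} now give $b_1(m)=O(m^{-q})$.

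Suppose that some representation has $\sum_i\theta_y(i)^{1/q}<\infty$. Choose $k\ge1$ with $\sum_{i\ge k}\theta_y(i)\le1/8$. Let $B=\{X_{-n}>2n\}$ and $H=\{X_0>2n-1\}$, with $n$ so large that $2n-1\ge y$ and $\pr(H)\le1/8$. Counting letters gives
\[
\pr(B)\le\frac{2\varepsilon_n\gamma_n}{\E L},\qquad
\pr(H)\le\frac{4\gamma_n}{\E L},\qquad
\pr(B\cap H)\ge\frac{\varepsilon_n\gamma_n}{\E L}.
\]
Form $B'$ from $B$ by resampling the innovations at times $j\le-n-k$. Form $H'$ from $H$ by resampling those at times $-n-k<j\le-n$. These two events use disjoint sets of variables, so they are independent. By Lemma \ref{Lem:tele},
\begin{align*}
\pr(B\cap H)&\le\pr(B')\pr(H')+\pr(B\setminus B')+\pr(H\setminus H')\\
&\le\frac{\pr(B)}4+\pr(H)\sum_{i=n}^{n+k-1}\theta_y(i).
\end{align*}
It follows that $\sum_{i=n}^{n+k-1}\theta_y(i)\ge\varepsilon_n/8$. Hence $\sum_{i=n}^{n+k-1}\theta_y(i)^{1/q}\ge8^{-1/q}/n$ for all large $n$. Summing over $n$ gives a contradiction.
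\end{proof}

\begin{Rem}\label{Rem:order}
The bound \eqref{eq:age bound} does not use observability. With $m=0$, it shows that $\sup_z\sum_i\vartheta_z(i)<\infty$ for the cycle representation of every process satisfying Assumption \ref{Ass:GE}. When $\TAS_1$ fails in this representation, the total adversarial effect is thus still bounded, but the lags at which it acts vary with the threshold.
\end{Rem}

\section{A Random Delay Extension}\label{sec:delay}

For $q<1$, the condition $\TAS_q$ allows a non-summable $\theta_y(i)$, and Theorem \ref{Thm:nec} gives no obstruction. Remark \ref{Rem:order} suggests spreading the bounded total effect over many lags, by drawing each long cycle at a random earlier time. This alone is not enough, because the cycles just before a long one decide whether it is used. We therefore let a long cycle bring its predecessors with it, in a way that preserves independence exactly.

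\subsection{Delaying the Cycles}

\begin{Lem}\label{Lem:delay}
Let $v:\{1,2,\ldots\}\to(0,\infty)$ be non-increasing with $\sum_dv(d)=\infty$. The i.i.d.\ sequence $(C_s)$ has a representation of the form \eqref{eq:rep} with the following property. If $(C_s^*)$ is obtained by resampling $e_{-i}$, then for all $s\le u$,
\begin{equation}\label{eq:delay}
\pr\big(C_s^*\ne C_s\mid(C_t)_{t\in\bb Z}\big)\le c\,v\big(\max\{1,\ s+i,\ L_u-(u-s)\}\big)\quad\text{a.s.}
\end{equation}
\end{Lem}
\begin{proof}
\emph{Step 1: packets.} Since $\sum_dv(d)=\infty$, for each $\ell\ge1$ there is a probability $\chi_\ell$ on $\{\ell,\ell+1,\ldots\}$ with $\chi_\ell(d)\le v(d)$. A \emph{packet} $\Pi$ consists of a main cycle $C^{(0)}\sim Q$, whose length we denote by $\lambda$, and of the following items, which are conditionally independent given $C^{(0)}$:
\begin{itemize}
\item a delay $D\sim\chi_\lambda$;
\item a spare cycle $C^{(j)}\sim Q(\,\cdot\mid L<\lambda-j)$ for each $j\ge1$ with $Q(L<\lambda-j)>0$.
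\end{itemize}
Take i.i.d.\ packets $(\Pi_t)_{t\in\bb Z}$, and put
\[
\Lambda_s=\max_{t\ge s}\{\lambda_t-(t-s)\}\ge1.
\]
The maximum is attained because $\E L<\infty$. Call the smallest maximizer $o(s)$ the \emph{owner} of $s$, and define
\[
C_s=C_{o(s)}^{(o(s)-s)}.
\]
If $o(s)>s$, then $\lambda_s<\Lambda_s$, so the required spare cycle exists a.s. In either case $L_s\le\Lambda_s$. Hence
\begin{equation}\label{eq:cone}
\Lambda_s\ge\Lambda_u-(u-s)\ge L_u-(u-s),\qquad s\le u.
\end{equation}

\emph{Step 2: the law of $(C_s)$.} Let $\cl H_s$ be generated by all $C_t^{(j)}$ with $j\ge0$ and $t-j>s$. The cycles $C_k$, $k>s$, are $\cl H_s$-measurable. So are $K=\max_{t>s}\{\lambda_t-(t-s)\}$ and its smallest maximizer. Given $\cl H_s$, the cycle $C_s^{(0)}$ has law $Q$. It is retained as $C_s$ if its length is at least $K$, and otherwise it is replaced by an independent draw from $Q(\,\cdot\mid L<K)$. Thus $C_s$ has conditional law $Q$ given $\cl H_s$, and $(C_s)$ is i.i.d.

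\emph{Step 3: the innovations.} Let $d_0$ be the least possible value of $D$, and put $p_0=\pr(D=d_0)>0$. For $t\in\bb Z$ and $d\ge d_0$, take independent variables $I_{t,d}$ and $\Pi_{t,d}$. Here $I_{t,d}$ is Bernoulli with mean $\pr(D=d)/\pr(D\le d)$, and $\Pi_{t,d}$ is a packet conditioned on $D=d$ (arbitrary if $\pr(D=d)=0$). Set
\[
D_t=\max\{d:I_{t,d}=1\},\qquad\Pi_t=\Pi_{t,D_t},\qquad e_k=(I_{k+d,d},\Pi_{k+d,d})_{d\ge d_0}.
\]
A telescoping product gives $\pr(D_t\le d)=\pr(D\le d)$. So the $\Pi_t$ are i.i.d.\ packets, and clearly the $e_k$ are i.i.d.

A site $t\ge s$ can own $s$ only if $\lambda_t>t-s$, hence only if $D_t>t-s$. Whether $D_t>t-s$, and the value of $\Pi_t$ if so, can be read from the entries $(t,d)$ with $d>t-s$. These entries belong to innovations $e_k$ with $k<s$. The construction commutes with the shift, so $C_s$ is a fixed function of $(e_s,e_{s-1},\ldots)$.

\emph{Step 4: resampling.} Let $\cl C$ be generated by all main and spare cycles of the packets $\Pi_t$, without their delays. For a given $t$, resampling $e_{-i}$ affects only the entry $(t,d)$ with $d=t+i$, if there is one. So $\Pi_t^*=\Pi_t$ outside the event
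\[
G_t=\{D_t=d\}\cup\{D_t<d,\ I^*_{t,d}=1\}.
\]
Condition on all the packets. If $D_t=d$, then $\Pi_t^*$ has the law of $\Pi$ given $D\le d$. If $D_t<d$, then the event $\{I^*_{t,d}=1,\ \Pi_t^*\in\cdot\,\}$ has probability $\pr(\Pi\in\cdot\,,D=d)/\pr(D\le d)$. Also $\pr(D_t=d\mid\cl C)=\chi_{\lambda_t}(d)$. For $d\ge d_0$ and $k\ge1$, it follows that
\[
\pr(G_t,\lambda_t^*\ge k\mid\cl C)\le\frac{\chi_{\lambda_t}(d)\,\pr(\lambda\ge k)+\pr(\lambda\ge k,D=d)}{p_0}\le\frac2{p_0}\,v(d)\,\pr(L\ge k).
\]
On $G_t$ both $D_t$ and $D_t^*$ are at most $d$, so $d\ge\max(\lambda_t,\lambda_t^*)$. Therefore, for every $t$,
\begin{equation}\label{eq:packet}
\pr(G_t,\lambda_t^*\ge k\mid\cl C)\le\frac2{p_0}\,\pr(L\ge k)\,v(\max\{t+i,\lambda_t,k\}).
\end{equation}

The owner of $s$ and its packet are unchanged unless $G_{o(s)}$ occurs, or $G_t\cap\{\lambda_t^*\ge\Lambda_s+t-s\}$ occurs for some $t\ge s$. Apply \eqref{eq:packet} to the first event with $k=1$, noting that $\lambda_{o(s)}\ge\Lambda_s$, and to the others with $k=\Lambda_s+t-s$. Summing gives
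\[
\pr(C_s^*\ne C_s\mid\cl C)\le\frac2{p_0}(1+\E L)\,v(\max\{s+i,\Lambda_s\}).
\]
Since $(C_t)$ is $\cl C$-measurable, \eqref{eq:delay} follows from \eqref{eq:cone}.
\end{proof}

\subsection{Verification of the TAS Condition}

\begin{Thm}\label{Thm:delay}
Suppose Assumption \ref{Ass:GE} holds. Let $(w_i)_{i\ge0}$ be positive and non-increasing with $\sum_iw_i=\infty$. Then $X$ has a representation such that
\[
\theta_y(i)\le c\,(w_i+\rho^i)\qquad\text{for all }y<\cl U\text{ and }i\ge0.
\]
\end{Thm}
\begin{proof}
The function $v(d)=w_{4d}$ is non-increasing and not summable. Generate $(C_s)$ by Lemma \ref{Lem:delay}, and build $X$ from $(C_s)$ as in Section \ref{sec:prep}. We may assume $i\ge4r$. Resample $e_{-i}$, and write $\Delta_s=\{C_s^*\ne C_s\}$.

Suppose that $A=a$ and $X_0>z\ge X_0^*$. By \eqref{eq:Ea}, $E_a$ occurs. Moreover, either $\Delta_s$ occurs for some $s\in J_a$, or else $E_a^*$ occurs and $-a\in\cl R\setminus\cl R^*$. In the second case, Lemma \ref{Lem:change} gives $j\ge1$ such that $\Delta_{-a-j}$ occurs and one of $N_{-a}$ and $L^*_{-a-j}$ exceeds $j/2$. The pair of sequences $(C_s)$, $(C_s^*)$ is exchangeable, so
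\[
\pr(E_a^*,\ \Delta_{-a-j},\ L^*_{-a-j}>j/2)=\pr(E_a,\ \Delta_{-a-j},\ L_{-a-j}>j/2).
\]
With $W_{a,j}=\{\max(N_{-a},L_{-a-j})>j/2\}$, we conclude that
\begin{equation}\label{eq:union}
\pr(A=a,\ X_0>z\ge X_0^*)\le\sum_{s\in J_a}\pr(E_a\cap\Delta_s)+2\sum_{j\ge1}\pr(E_a\cap W_{a,j}\cap\Delta_{-a-j}).
\end{equation}
The event $W_{a,j}$ depends only on $(C_s)_{s<-a}$, so it is independent of $E_a$. Its probability is at most $c\rho^j$.

Let $s=-a-j$ with $0\le j\le i/8$. On $E_a$ we have
\[
(s+i)+(L_{-a}-j)\ge i-r-2j\ge i/2,
\]
so one of the two terms on the left is at least $i/4$. Hence \eqref{eq:delay} with $u=-a$ gives $\pr(\Delta_s\mid(C_t)_{t\in\bb Z})\le cw_i$ on $E_a$. The same bound holds for $1-r<s\le0$, since then $s+i\ge i/4$. For $j>i/8$ we simply drop $\Delta_{-a-j}$. Thus \eqref{eq:union} is at most
\[
c\,\pr(E_a)\Big\{rw_i+w_i\sum_{j\ge1}\rho^j+\sum_{j>i/8}\rho^j\Big\}.
\]
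Finally, $\sum_a\pr(E_a)=\E L\cdot\bar F(z)$ by \eqref{eq:PEa}. Sum over $a$ and divide by $\bar F(z)$.
\end{proof}

\begin{Cor}\label{Cor:delay}
Under Assumption \ref{Ass:GE}, $X$ has a representation that is $\TAS_q$ for every $q<1$. Suppose in addition that $X$ does not admit $\TAS_1$, and let $(w_i)$ be positive and non-increasing with $w_i^{1/i}\to1$. Then $X$ has a representation with $\theta_y(i)=O(w_i)$ for some $y<\cl U$ if and only if $\sum_iw_i=\infty$.
\end{Cor}
\begin{proof}
For the first claim, take $w_i=1/(i+1)$. For the second, note that $\rho^i=O(w_i)$, and that a summable rate would give $\TAS_1$.
\end{proof}

\section{Monotone Recursions: A Dichotomy}\label{sec:mono}

The intermediate behavior in Proposition \ref{Pro:sharp} cannot occur for a monotone chain. Consider a stationary solution of
\begin{equation}\label{eq:mono}
X_i=\Phi(X_{i-1},e_i),
\end{equation}
with values in an interval $I$ and with $\cl U=\infty$. We assume that $\Phi$ is non-decreasing in its first argument, and that $X$ has the form \eqref{eq:rep} with the same i.i.d.\ innovations $(e_j)$. We call this the \emph{natural representation}. Let $P$ and $\pi$ be the kernel and the marginal law of $X$. In place of Assumption \ref{Ass:GE} we require only
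\begin{equation}\label{eq:weak}
\sup_{z\in\bb R}\E\big|\pr(X_n>z\mid X_0)-\bar F(z)\big|\le c\rho^n.
\end{equation}
Unlike \eqref{eq:phi}, this involves no division by $\bar F(z)$. It holds if $X$ is strongly mixing at a geometric rate. It also holds if $\bar F$ is H\"older continuous and $\E|X_n-X_n'|^s\le c\rho^n$ for some $s>0$, where $X'=X^{\{j:\,j\le0\}}$. Indeed, for any $\varepsilon>0$, the expectation in \eqref{eq:weak} is at most $\pr(|X_n-z|\le\varepsilon)+\pr(|X_n-X_n'|>\varepsilon)$.

\begin{Thm}\label{Thm:mono}
For the recursion \eqref{eq:mono} under \eqref{eq:weak}, the following are equivalent.
\begin{enumerate}[(a)]
\item $X$ admits $\TAS_1$.
\item The natural representation is geometrically TAS.
\item There are $m\ge1$ and $x\in I$ such that
\[
\liminf_{z\to\infty}\frac{P^m(x,(z,\infty))}{\bar F(z)}>0.
\]
\end{enumerate}
\end{Thm}
\begin{proof}
Clearly (b) implies (a). Suppose that (c) fails. By monotonicity,
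\[
\pr(X_{-m}\le x\mid X_0>z)\le P^m(x,(z,\infty))/\bar F(z).
\]
So $b_y(m)\ge\pr(X_0\le x)$ for every $x\in I$, that is, $b_y(m)=1$ for all $y$ and $m$. By Theorem \ref{Thm:nec}, (a) fails.

Now assume (c). Since $P^m(x,(z,\infty))$ is non-increasing in $z$, there is $c_0\in(0,1)$ with $P^m(x,(z,\infty))\ge c_0\bar F(z)$ for all real $z$. Let $\cl K$ be the cone of bounded, non-negative, non-decreasing functions on $I$. It is preserved by $P$. The level sets $\{f>t\}$ of $f\in\cl K$ are monotone limits of sets $I\cap(z,\infty)$. Integrating over $t$, we obtain from the last inequality and from \eqref{eq:weak} that
\begin{equation}\label{eq:K}
P^mf\ge c_0(\pi f)\,1_{[x,\infty)},\qquad\pi|P^nf-\pi f|\le c\rho^n\sup f,\qquad f\in\cl K.
\end{equation}

Fix $z$. Put $\psi_0=1_{(z,\infty)}/\bar F(z)$ and $g_0=0$, and define
\[
\psi_{k+1}=(P^m\psi_k-c_0\pi\psi_k)_+,\qquad g_{k+1}=P^mg_k+\min(P^m\psi_k,\ c_0\pi\psi_k).
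\]
Then $\psi_k,g_k\in\cl K$ and $P^{km}\psi_0=\psi_k+g_k$. Let $\gamma=c_0\pi([x,\infty))\in(0,1)$. By the first part of \eqref{eq:K}, the minimum above has integral at least $\gamma\,\pi\psi_k$. Hence $\pi\psi_k\le(1-\gamma)^k$, and in turn $\sup g_k\le c_0/\gamma$. By the second part of \eqref{eq:K},
\[
2\phi_z(km+k)=\pi|P^k(\psi_k+g_k)-1|\le2(1-\gamma)^k+c\rho^k.
\]
So $\phi_z(i)$ decays geometrically, uniformly in $z$.

Finally, resample $e_0$ in the natural representation. Then $X_i$ and $X_i^*$ are the images of $X_0$ and $X_0^*$ under the same random non-decreasing map, which is independent of $(X_0,X_0^*)$. Given this pair, the events $\{X_i>z\}$ and $\{X_i^*>z\}$ are therefore nested. Since $X_0$ and $X_0^*$ both have law $\pi$,
\[
\vartheta_z(i)=\E\big(P^i\psi_0(X_0)-P^i\psi_0(X_0^*)\big)_+\le\pi(P^i\psi_0-1)_++\pi(1-P^i\psi_0)_+=2\phi_z(i).
\]
This proves (b).
\end{proof}

\begin{Exa}\label{Exa:exp}
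Let $X_i=aX_{i-1}+\epsilon_i$ with $0<a<1$ and standard exponential innovations. The recursion is a contraction and $\bar F$ is Lipschitz, so \eqref{eq:weak} holds. For $z>0$ we have $P(0,(z,\infty))=e^{-z}$ and
\[
\bar F(z)\le e^{-z}\,\E e^{aX_0}=e^{-z}\prod_{j\ge1}(1-a^j)^{-1}.
\]
So the natural representation is geometrically TAS, although the tail is not regularly varying.
\end{Exa}

\section{Application: Common Time Series Models}\label{sec:app}

\subsection{GARCH and Random Coefficient Autoregression}

The following criterion requires no Markov structure and no exact tail asymptotics.

\begin{Pro}\label{Pro:moment}
Let $X$ be stationary. Suppose that for some $p>0$ we have $\E(X_0)_+^p=\infty$, while $\E[(X_0)_+^p\mid\cl G_{-m}]<\infty$ a.s.\ for every $m$. Then $b_y(m)=1$ for all $y$ and $m$, and $X$ does not admit $\TAS_1$.
\end{Pro}
\begin{proof}
Let $B\in\cl G_{-m}$ be the event that the conditional moment is at most $K$. Then
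\[
\int_0^\infty pz^{p-1}\pr(B,X_0>z)\,dz\le K,\qquad\int_0^\infty pz^{p-1}\bar F(z)\,dz=\infty.
\]
Hence $\liminf_{z\to\infty}\pr(B\mid X_0>z)=0$, and $b_y(m)\ge\pr(B)$. Let $K\to\infty$ and apply Theorem \ref{Thm:nec}.
\end{proof}

Consider a strictly stationary, causal GARCH process
\[
X_i=\sigma_i\eta_i,\qquad\sigma_i^2=\omega+\sum_{j=1}^k(\alpha_jX_{i-j}^2+\beta_j\sigma_{i-j}^2).
\]
Here $\omega>0$, $\alpha_j,\beta_j\ge0$, and the $\eta_i$ are i.i.d.\ with $\pr(\eta_0>0)>0$. Stationarity entails $\sum_j\beta_j<1$ \citep{BP92}.

\begin{Cor}\label{Cor:garch}
If $\E|\eta_0|^p<\infty=\E|X_0|^p$ for some $p>0$, then $X$ does not admit $\TAS_q$ for any $q\ge1$. This is the case whenever $\eta_0$ has a Gaussian or Student distribution and some $\alpha_j$ is positive.
\end{Cor}
\begin{proof}
Since $\sum_j\beta_j<1$, iterating the recursion shows that $\sigma_i$ is $\cl G_{i-1}$-measurable. The variable $M_i=1+\max_{0\le j<k}\max(X_{i-j}^2,\sigma_{i-j}^2)$ is thus $\cl G_i$-measurable, and $M_i\le c(1+\eta_i^2)M_{i-1}$. Hence $\E[|X_0|^p\mid\cl G_{-m}]\le c^mM_{-m}^{p/2}<\infty$. Also $\E(X_0)_+^p=\E\sigma_0^p\,\E(\eta_0)_+^p=\infty$. So Proposition \ref{Pro:moment} applies.

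For Gaussian or Student innovations and $\alpha_j>0$, there is $p$ with $1\le\alpha_j^{p/2}\E|\eta_0|^p<\infty$. The strict inequality $\sigma_i^2>\alpha_j\eta_{i-j}^2\sigma_{i-j}^2$ and stationarity then force $\E\sigma_0^p=\infty$.
\end{proof}

A stationary GARCH(1,1) process with $\alpha_1>0$ and Gaussian innovations satisfies Assumption \ref{Ass:GE} with $Z_i=(\sigma_i,\eta_i)$, since its volatility chain is geometrically ergodic \citep{FZ06}. By Corollaries \ref{Cor:delay} and \ref{Cor:garch}, \emph{it admits $\TAS_q$ if and only if $q<1$}.

Next consider a stationary causal solution of $X_i=\xi_iX_{i-1}+\epsilon_i$, where $(\xi_i,\epsilon_i)$ are i.i.d.\ non-negative pairs. In the regime of \citet{K73} and \citet{G91}, one has $\E\xi_0^\nu=1$, $\E\epsilon_0^\nu<\infty$ and $\bar F(z)\sim cz^{-\nu}$. Proposition \ref{Pro:moment} with $p=\nu$ then excludes $\TAS_1$. This agrees with the known picture in which a value of size $z$ is built up over a number of steps of order $\log z$ \citep{BCDZ16}.

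Suppose instead that $\pr(\epsilon_0>z)$ is regularly varying with index $-\nu<0$, that $\E\xi_0^\nu<1$, and that $\E\xi_0^{\nu'}<\infty$ for some $\nu'>\nu$. Then $\bar F(z)\sim\pr(\epsilon_0>z)/(1-\E\xi_0^\nu)$ by \citet{Grey94}. Condition (c) of Theorem \ref{Thm:mono} holds with $m=1$ and $x=0$. So under \eqref{eq:weak} the natural representation is geometrically TAS.

\subsection{Gaussian and Light-Tailed Linear Processes}

\citet{BZ22} work with regularly varying innovations, and Example \ref{Exa:exp} shows that exponential tails are also possible. Lighter tails are not.

\begin{Pro}\label{Pro:light}
\begin{enumerate}[(a)]
\item A non-degenerate stationary Gaussian process admits $\TAS_1$ if and only if its autocovariance vanishes at all large lags.
\item Let $X_i=\sum_{j\ge0}a_j\epsilon_{i-j}$, where $\sum_j|a_j|<\infty$ and infinitely many $a_j$ are nonzero. Suppose that the $\epsilon_j$ are i.i.d.\ and non-degenerate, that $\E e^{t|\epsilon_0|}<\infty$ for all $t>0$, and that $\epsilon_0$ is $\cl G_0$-measurable. Then $X$ does not admit $\TAS_1$.
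\end{enumerate}
\end{Pro}
\begin{proof}
(a) If the autocovariance vanishes eventually, then $X$ is a finite moving average of i.i.d.\ Gaussian variables, and $\theta_y(i)=0$ for large $i$. Otherwise, for each $m$ there is $k\ge m$ such that $X_{-k}$ is a nonzero multiple of $X_0$ plus an independent variable. Then $\pr(|X_{-k}|\le K\mid X_0>z)\to0$ as $z\to\infty$ for every $K$, so $b_y(m)=1$.

(b) Write $X_0=Y+R$, where $R=\sum_{j\ge m}a_j\epsilon_{-j}$ is $\cl G_{-m}$-measurable and independent of $Y$. Take $x$ below the upper end point of $R$, and $\varepsilon>0$ with $c_1:=\pr(R>x+\varepsilon)>0$. Suppose that $\pr(R\le x\mid X_0>z)\ge c_2>0$ for all $z\in[y,\cl U)$. For such $z$,
\[
\bar F(z+\varepsilon)\ge c_1\pr(Y>z-x)\ge c_1\pr(R\le x,\ X_0>z)\ge c_1c_2\bar F(z).
\]
By induction, $\bar F(y+n\varepsilon)\ge(c_1c_2)^n\bar F(y)$ for all $n$. This is impossible, because Jensen's inequality gives $\E e^{t|X_0|}<\infty$ for all $t$. Hence $b_y(m)\ge\pr(R\le x)$.

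Finally, $R$ has no atom at its upper end point, since that would require infinitely many of the $\epsilon_{-j}$ to take prescribed values. Letting $x$ increase to this end point gives $b_y(m)=1$.
\end{proof}

\begin{Rem}
Admitting TAS is not invariant under time reversal. An AR(1) process with coefficient $a\in(0,1)$ and Pareto innovations is $\TAS_q$ for all $q$ by \citet{BZ22}. Its time reversal satisfies $X_{-m}\ge a^mX_0$, so it has $b_y(m)=1$ and does not admit $\TAS_1$. The two processes have the same marginal law, the same strong mixing coefficients and the same tail autocorrelations.
\end{Rem}

\subsection{Nonlinear Autoregression}

Consider the model
\begin{equation}\label{eq:nar}
X_i=f(X_{i-1},\ldots,X_{i-k})+\epsilon_i,\qquad|f(x)|\le\alpha\max_j|x_j|+K,
\end{equation}
where $f$ is measurable, $0<\alpha<1$, and the $\epsilon_i$ are i.i.d.

\begin{Cor}\label{Cor:nar}
Suppose that $\epsilon_0$ has a density bounded away from zero on compact sets, that $\pr(|\epsilon_0|>z)$ is regularly varying with index $-\nu<0$, and that $\liminf_{z\to\infty}\pr(\epsilon_0>z)/\pr(|\epsilon_0|>z)>0$. Then the Markov chain defined by \eqref{eq:nar} has a unique stationary version, and this version admits geometric TAS.
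\end{Cor}
\begin{proof}
Let $Z_i=(X_i,\ldots,X_{i-k+1})$, $a=\alpha^{1/k}$ and $\|x\|=\max_ja^{j-1}|x_j|$. Then
\begin{equation}\label{eq:drift}
\|Z_i\|\le a\|Z_{i-1}\|+K+|\epsilon_i|.
\end{equation}
The $k$-step transition density is bounded away from zero when both arguments range over bounded sets. So the chain is irreducible and aperiodic, and bounded sets are small. By \eqref{eq:drift}, the function $1+\|x\|^s$ with $0<s<\min(1,\nu)$ satisfies the geometric drift condition. By \citet[Theorem 15.0.1]{MT09}, there is a unique invariant law $\pi$, Assumption \ref{Ass:GE} holds, and
\begin{equation}\label{eq:beta}
\pi|P^ng-\pi g|\le c\rho^n\sup|g|\qquad\text{for bounded }g.
\end{equation}
The chain is observable.

Put $W=\sum_{j\ge0}a^j(K+|\epsilon_{-j}|)$. By \eqref{eq:drift}, $\|Z_0\|\le W$ in the stationary version. It is standard that $\pr(W>z)\sim\pr(|\epsilon_0|>z)/(1-a^\nu)$ \citep[Corollary 4.2.12]{S16}. For $z\ge y$ with $y$ large, we also have $\bar F(z)\ge\frac12\pr(\epsilon_0>2z)\ge c\,\pr(W>z/2)$. Using \eqref{eq:drift} again,
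\[
\pr(X_n>z\mid Z_0=x)\le\pr(W>z/2)+1_{\{a^n\|x\|>z/2\}}.
\]
Hence $P^nf_z=g_1+g_2$, where $0\le g_1\le c$, $g_2\ge0$ and
\[
\pi g_2\le c\,\frac{\pr(W>a^{-n}z/2)}{\pr(W>z/2)}\le c\,a^{n\nu/2}
\]
by Potter's bound \citep[Theorem 1.5.6]{BGT89}. Now \eqref{eq:phi markov} and \eqref{eq:beta} give
\[
2\phi_z(2n)\le\pi|P^ng_1-\pi g_1|+2\pi g_2\le c\rho^n,\qquad z\ge y.
\]
Apply Corollary \ref{Cor:main}(a).
\end{proof}

No continuity of $f$ is needed, so threshold autoregressions satisfying \eqref{eq:nar} are covered. The freedom to change the innovations is essential here. \citet[Section 2.1]{DT26} give a bounded step function $f$ for which $X$ is not a causal function of $(\epsilon_i)$ at all. Corollary \ref{Cor:nar} nevertheless supplies the dependence hypotheses of the limit theorems of \citet{Z21} and \citet{Z22}, which are $\TAS_2$ and $\TAS_q$ with $q>4$, respectively.

\section{Conclusion}\label{sec:conc}

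Although tail adversarial stability is defined through innovations, for $q\ge1$ it restricts the law of a time series: an exceedance must say little about the remote past, however high the threshold. For observable geometrically ergodic chains, the decay of $b_y(m)$ characterizes geometric TAS and gives a sufficient condition for $\TAS_q$ with the best exponent. For $q<1$ there is no restriction on such chains. A necessary and sufficient condition for a fixed $q\ge1$ has been obtained here for monotone recursions and Gaussian processes, but not for general chains.

The results also locate the TAS framework relative to the mixing framework. TAS extends to discontinuous nonlinear autoregressions once the innovations are chosen well. It cannot reach standard GARCH models in the range $q\ge1$, although they are covered by mixing and anti-clustering conditions \citep{DM09}. A version of TAS for those models would have to let the relevant lags vary with the threshold, as in Remark \ref{Rem:order}.

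\setlength{\bibsep}{0mm}
\begin{thebibliography}{99}

\bibitem[Angel and Spinka(2021)]{AS21}
\textsc{Angel, O. and Spinka, Y.} (2021). Markov chains with exponential return times are finitary. \emph{Ergodic Theory and Dynamical Systems}, \textbf{41}, 2918--2926.

\bibitem[Athreya and Ney(1978)]{AN78}
\textsc{Athreya, K.~B. and Ney, P.} (1978). A new approach to the limit theory of recurrent Markov chains. \emph{Transactions of the American Mathematical Society}, \textbf{245}, 493--501.

\bibitem[Baccelli and Sodre(2019)]{BS19}
\textsc{Baccelli, F. and Sodre, A.} (2019). Renewal processes, population dynamics, and unimodular trees. \emph{Journal of Applied Probability}, \textbf{56}, 339--357.

\bibitem[Bai and Zhang(2022)]{BZ22}
\textsc{Bai, S. and Zhang, T.} (2022). Tail adversarial stability for regularly varying linear processes and their extensions. arXiv:2205.00043.

\bibitem[Bingham et~al.(1989)]{BGT89}
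\textsc{Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L.} (1989). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Bougerol and Picard(1992)]{BP92}
\textsc{Bougerol, P. and Picard, N.} (1992). Stationarity of GARCH processes and of some nonnegative time series. \emph{Journal of Econometrics}, \textbf{52}, 115--127.

\bibitem[Buraczewski et~al.(2016)]{BCDZ16}
\textsc{Buraczewski, D., Collamore, J.~F., Damek, E. and Zienkiewicz, J.} (2016). Large deviation estimates for exceedance times of perpetuity sequences and their dual processes. \emph{The Annals of Probability}, \textbf{44}, 3688--3739.

\bibitem[Davis and Mikosch(2009)]{DM09}
\textsc{Davis, R.~A. and Mikosch, T.} (2009). The extremogram: a correlogram for extreme events. \emph{Bernoulli}, \textbf{15}, 977--1009.

\bibitem[Dedecker and Prieur(2005)]{DP05}
\textsc{Dedecker, J. and Prieur, C.} (2005). New dependence coefficients. Examples and applications to statistics. \emph{Probability Theory and Related Fields}, \textbf{132}, 203--236.

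\bibitem[Doukhan and Truquet(2026)]{DT26}
\textsc{Doukhan, P. and Truquet, L.} (2026). Functional dependence and synchronous coupling in ergodic autoregressions. arXiv:2607.08567.

\bibitem[Francq and Zako\"{\i}an(2006)]{FZ06}
\textsc{Francq, C. and Zako\"{\i}an, J.-M.} (2006). Mixing properties of a general class of GARCH(1,1) models without moment assumptions on the observed process. \emph{Econometric Theory}, \textbf{22}, 815--834.

\bibitem[Goldie(1991)]{G91}
\textsc{Goldie, C.~M.} (1991). Implicit renewal theory and tails of solutions of random equations. \emph{The Annals of Applied Probability}, \textbf{1}, 126--166.

\bibitem[Grey(1994)]{Grey94}
\textsc{Grey, D.~R.} (1994). Regular variation in the tail behaviour of solutions of random difference equations. \emph{The Annals of Applied Probability}, \textbf{4}, 169--183.

\bibitem[Hill(2011)]{Hill11}
\textsc{Hill, J.~B.} (2011). Tail and nontail memory with applications to extreme value and robust statistics. \emph{Econometric Theory}, \textbf{27}, 844--884.

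\bibitem[Kesten(1973)]{K73}
\textsc{Kesten, H.} (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Mathematica}, \textbf{131}, 207--248.

\bibitem[Kulik and Soulier(2020)]{KS20}
\textsc{Kulik, R. and Soulier, P.} (2020). \emph{Heavy-Tailed Time Series}. Springer.

\bibitem[Meyn and Tweedie(2009)]{MT09}
\textsc{Meyn, S.~P. and Tweedie, R.~L.} (2009). \emph{Markov Chains and Stochastic Stability}, 2nd edition. Cambridge University Press.

\bibitem[Nummelin(1978)]{N78}
\textsc{Nummelin, E.} (1978). A splitting technique for Harris recurrent Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, \textbf{43}, 309--318.

\bibitem[Samorodnitsky(2016)]{S16}
\textsc{Samorodnitsky, G.} (2016). \emph{Stochastic Processes and Long Range Dependence}. Springer.

\bibitem[Wu(2005)]{Wu05}
\textsc{Wu, W.~B.} (2005). Nonlinear system theory: another look at dependence. \emph{Proceedings of the National Academy of Sciences of the United States of America}, \textbf{102}, 14150--14154.

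\bibitem[Zhang(2021)]{Z21}
\textsc{Zhang, T.} (2021). High-quantile regression for tail-dependent time series. \emph{Biometrika}, \textbf{108}, 113--126.

\bibitem[Zhang(2022)]{Z22}
\textsc{Zhang, T.} (2022). Asymptotics of sample tail autocorrelations for tail dependent time series: phase transition and visualization. \emph{Biometrika}, \textbf{109}, 521--534.

\bibitem[Zhang et~al.(2026)]{ZWG26}
\textsc{Zhang, T., Wu, F. and Gao, J.} (2026). A generative high quantile homogeneity test using Bahadur representation for heteroskedastic high quantile regression of tail dependent time series. arXiv:2605.10915.

\end{thebibliography}

\end{document}
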